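# Recovering Bounded and Thin-Tailed Update Distributions under Constant Blind Sampling

Claude

*Autonomous unpublished manuscript*

*Abstract*—A crawler that downloads an object every $\Delta$ time units learns one bit per download, namely whether the object has changed. For renewal updates, these bits are known to yield the age distribution at multiples of $\Delta$, and finer detail has been regarded as lost. We show that the entire inter-update distribution, including its part below $\Delta$, can be recovered. One decoding rule works for every density with bounded support, or with tail $O(e^{-x^{1+\delta}})$, at all but countably many $\Delta$ with $P(U>\Delta)>0$. The same holds for phase-type, gamma, and Pareto tails, unless the density is exactly exponential beyond $\Delta$. Among smooth densities that end in a jump at a finite point $L$, every $\Delta<L$ works. We also construct an estimator that is consistent for bounded thin-tailed densities at almost every $\Delta$ with $P(U>\Delta)>0$, and prove that its worst-case error, like that of any estimator, cannot decay faster than a power of the logarithm of the sample size.

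## I. INTRODUCTION

Search engines, caches, and measurement studies usually learn about a remote object by downloading it repeatedly and comparing consecutive copies. The quantity of interest is the distribution $F_U(x)$ of the delay $U$ between updates. Neither the number of updates between two downloads nor their times are visible, which is why the setting is called *blind* sampling.

Li, Cline, and Loguinov [16] developed the theory of this problem for general renewal updates. Their method $M_6$ recovers $F_U(x)$ when the inter-download delay $S$ can be arbitrarily small. For constant $S=\Delta$, which they identify as the simplest and most polite schedule, their methods $M_4$ and $M_5$ recover the age distribution at multiples of $\Delta$. They argue that reconstruction between these points is impossible [16, Sec. V-A].

This limitation looks especially severe for bounded updates. Suppose an object always changes within 25 hours and is downloaded daily. Almost every download reports a change, two consecutive downloads never both report none, and methods $M_4$ and $M_5$ return a single nontrivial number.

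Those methods use only the lengths of individual unchanged stretches. However, an unchanged stretch also says something about the position of the nearby updates relative to the download grid, and this affects when the next such stretch occurs. We show that this dependence encodes all of $F_U(x)$.

### A. Contributions

Our first contribution is a decoding rule that maps $\Delta$ and the law of the observed bits to $F_U(x)$. It is correct for every thin-tailed density, including every density with bounded support, at all but countably many $\Delta$ with $P(U>\Delta)>0$. No smoothness is required, and the last condition is necessary. The rule also handles phase-type, gamma, and Pareto tails, provided that the density is not exponential beyond $\Delta$ (Theorem 8). An observer can thus draw $\Delta$ once from a continuous distribution and never change it.

Our second contribution removes the exceptional intervals within the class of smooth densities truncated at a finite point (Theorem 9).

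We finish with estimation from a single sample path. We propose a method $M_7$ and prove it consistent for bounded thin-tailed densities at almost every $\Delta$ with $P(U>\Delta)>0$ (Theorem 10). We then show that uniform convergence is at best logarithmic (Theorem 11).

## II. RELATED WORK

Most work on blind sampling assumes Poisson updates and estimates their rate [3], [5], [17], [21]. The closest results are those of [16], described above. The estimator for periodic inspections in [1] also relies on the lengths of unchanged stretches. When event counts are visible, Duval [8] lets the sampling step vanish, while Comte and Duval [7] treat a fixed step under a dead-zone condition that excludes short intervals. We are not aware of published work that recovers a nonparametric $F_U(x)$ from change bits at a fixed step.

Our proofs borrow several ideas. Expansion of renewal quantities in characteristic roots is classical [9]. Recovering a function from such roots by Hadamard factorization is standard in inverse resonance problems [11], and spectral data are also used to identify delay equations [22]. Periodic sampling reveals roots only modulo $2\pi i/\Delta$, an ambiguity familiar from signal processing [19] and Markov models [20]. The divided differences that we use to remove it form a Loewner matrix [2], and the geometric step is an elementary case of parallel redrawing [23]. Complex analysis was applied to a different renewal-type identification problem in [12]. Our lower bound uses moment matching [13].

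## III. OVERVIEW

### A. Notation and Assumptions

Updates form a stationary renewal process. Its intervals have CDF $F=F_U$, tail $\bar F=1-F$, density $f$, and finite mean $1/\mu$. Bit $Q_j$ equals 1 if the *cell* $(j\Delta,(j+1)\Delta]$ contains an update, and 0 otherwise. We write $\hat g(t)=\int_0^\infty e^{-tx}g(x)dx$. A tilde marks quantities of a second distribution $\tilde F$.

Call a function $r$ *negligible* if $\int_0^\infty e^{x^{1+\delta}}|r(x)|dx<\infty$ for some $\delta>0$.

*Definition 1:* A distribution is:

- *thin* if $f$ is negligible;
- *phase-like* if $f=p+r$, where $r$ is negligible and $p$ is a finite, possibly empty, sum of terms $cx^je^{-\theta x}$ with $\operatorname{Re}\theta>0$;
- *mixed* if, for large $x$, $f(x)=x^m\int_{[0,\infty)}e^{-\theta x}\nu(d\theta)+r(x)$. Here $r$ is negligible, $\nu$ is a signed measure for which the integral converges absolutely, and the support of the generalized derivative $D=\nu^{(m)}$ has a finite accumulation point.

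Thin distributions include all densities with bounded support, Weibull with shape above 1, and truncated Gaussian. The phase-like class contains these and all phase-type distributions. Pareto and gamma with non-integer shape are mixed. Each class is preserved by changing the density arbitrarily on a bounded interval, and by rescaling time.

### B. Caveats

If $P(U>\Delta)=0$, every bit equals 1 and nothing further can be learned. A second obstacle is resonance between the source and the grid.

*Theorem 1:* If $\bar F(x+\Delta)=\rho\bar F(x)$ for all $x\ge0$, the bits are iid with $P(Q_j=0)=\rho$.

*Proof:* Consider an update interval that covers a given cell, starts $a$ before it, and ends $b$ after it. The pair $(a,b)$ has density $\mu f(\Delta+a+b)=\rho\mu f(a+b)$. Thus, the cell is empty with probability $\rho$, and deleting it then leaves a copy of the stationary process. By induction, any $k$ cells are all empty with probability $\rho^k$. ■

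Such distributions are said to have almost lack of memory [6]. For example, all tails $e^{-x}(1+\epsilon\sin2\pi x)$ with $|\epsilon|\le1/8$ are phase-like and produce the same bits as Poisson updates at $\Delta=1$. Exceptional intervals are therefore unavoidable in the phase-like class.

### C. Roadmap

Section IV shows that the bits reveal the roots of the renewal equation modulo $2\pi i/\Delta$, together with the slopes between certain points attached to these roots. Section V uses the slopes to remove the ambiguity. Section VI treats all $\Delta$, and Section VII covers estimation.

We rely on three standard facts [10], [14].

- **(F1)** A quotient of entire functions of finite order with no zeros or poles equals $e^{q(t)}$ for a polynomial $q$. A nonzero entire function of finite order has $O(R^C)$ zeros in $|t|\le R$ (Hadamard).
- **(F2)** An entire function of exponential type with polynomial growth on the imaginary axis is the Laplace transform of a compactly supported generalized function (Paley–Wiener–Schwartz). We call the convex hull of this support its *span*. Spans add when the transforms are multiplied (Titchmarsh).
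- **(F3)** If such a function is nonzero and its span has length $\ell$, it has $(\ell/\pi+o(1))R$ zeros in $|t|\le R$, counted with multiplicity (Cartwright–Levinson).

## IV. CHARACTERISTIC ROOTS

Throughout this section, $F$ is phase-like.

### A. Basics

Define
$$\phi(t):=1-\hat f(t),\qquad H(t):=\int_0^\infty e^{-tx}\bar F(\Delta+x)dx.\tag{1}$$
Since $\hat p$ is rational and $\hat r$ is entire of finite order, both functions extend meromorphically to the plane. They are related by
$$H(t)=e^{t\Delta}\Big(\frac{\phi(t)}t-\psi(t)\Big),\qquad\psi(t):=\int_0^\Delta e^{-tx}\bar F(x)dx,\tag{2}$$
so they have the same finitely many poles, with the same orders. By the Riemann–Lebesgue lemma, in every half-plane $\operatorname{Re}t\ge-\sigma$,
$$\phi(t)\to1\quad\text{and}\quad tH(t)\to\bar F(\Delta)\quad\text{as }|t|\to\infty.\tag{3}$$

Function $\phi$ has a simple zero at $t=0$. We call its other zeros and its poles *nodes*, and denote by $m_t$ the order of node $t$. Nodes do not depend on $\Delta$, are symmetric under conjugation, and lie in $\operatorname{Re}t<0$.

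*Theorem 2:* The zeros and poles of $\phi$, with their orders, determine $F$ among phase-like distributions. If there are finitely many nodes, $\phi$ is rational. Otherwise, $\operatorname{Re}t\to-\infty$ and $tH(t)\to\bar F(\Delta)$ along the nodes.

*Proof:* Divide $\phi$ by $\tilde\phi$, or by a rational function, with the same zeros and poles. By (F1), the quotient is $e^{q}$. By (3), $|\operatorname{Re}q(t)|=O(\log|t|)$ in the right half-plane, so $q$ is constant. This proves the first two claims, where the constant in the first is fixed by (3).

The limit $\operatorname{Re}t\to-\infty$ also follows from (3). At a zero of $\phi$, integrating (2) by parts gives
$$tH(t)=\bar F(\Delta)-e^{t\Delta}+\int_0^\Delta e^{t(\Delta-x)}f(x)dx,$$
which tends to $\bar F(\Delta)$ by dominated convergence. ■

### B. Resonance

Call node $t$ *clean* if $H(t)\ne0$ and no other node $s$ has $e^{s\Delta}=e^{t\Delta}$. A pole of $H$ counts as a nonzero value.

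*Definition 2:* Interval $\Delta$ is *admissible* for a phase-like $F$ if:

- **(A1)** $f$ is not almost everywhere equal on $(\Delta,\infty)$ to a function $ce^{-\theta x}$ with $c\ge0$;
- **(A2)** every node is clean;
- **(A3)** the identity is the only map $g(t)=t/(\alpha+\beta t)$, with real $\alpha\neq0$ and real $\beta$, such that $e^{g(t)\Delta}=e^{t\Delta}$ at all nodes.

For thin distributions, (A1) says exactly that $P(U>\Delta)>0$.

Under (A1), $\phi$ has a nonzero zero and at least two distinct nodes. Indeed, if there are finitely many nodes, $\phi$ is rational and tends to 1 at infinity. Its degree is at least 2, because degree 1 means that $F$ is exponential.

*Theorem 3:* Only countably many $\Delta$ satisfy (A1) without being admissible. If there are infinitely many nodes, (A3) always holds.

*Proof:* For each pair of distinct nodes, $e^{s\Delta}=e^{t\Delta}$ holds for countably many $\Delta$. At a zero $t$, equation $H(t)=0$ means $\psi(t)=0$. As a function of $\Delta$, $\psi(t)$ has derivative $e^{-t\Delta}\bar F(\Delta)\ne0$, so its roots are isolated. This handles (A2).

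A map in (A3) preserves the real part of each node. With infinitely many nodes, these real parts tend to $-\infty$. This forces $\beta=0$, since otherwise $g$ is bounded near infinity, and then $\alpha=1$.

With finitely many nodes, $\hat f$ is rational. It has a real pole $t_0$, because the transform of a nonnegative function is singular at its abscissa of convergence. Map $g$ fixes all real nodes, so
$$1/g(t)=1/t_0+\alpha(1/t-1/t_0).$$
Take another node $t$. If it is real, $\alpha=1$. Otherwise, $1/g(t)$ lies on a line parametrized by $\alpha$ and on the circle $\{\zeta:\operatorname{Re}(1/\zeta)=\operatorname{Re}t\}$. This leaves at most one value $\alpha\ne1$, which does not depend on $\Delta$. For this value, $g(t)\neq t$, and $e^{g(t)\Delta}=e^{t\Delta}$ holds for countably many $\Delta$. ■

### C. Modeling the Bits

From now on, time is scaled so that $\Delta=1$, unless stated otherwise. Let $[n]$ stand for a block of $n$ bits that are not all zero. We use three families of pattern probabilities:
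$$p_1(n):=P(1\,0^n\,1),\quad p_2(n):=P(0\,[n]\,0),\quad p_3(n,m):=P(0\,[n]\,0\,[m]\,0).$$

Let $M=\sum_{j\ge0}F^{*j}$ be the renewal measure. Given an update at time 0, the probability of no update in $(x,x+k]$ is
$$w_k(x):=\int_{[0,x]}\bar F(k+x-v)M(dv).\tag{4}$$
An interval that covers $k$ empty cells and extends $a$ before and $b$ after them has density $\mu f(k+a+b)$. Given this interval, the two sides are independent renewal processes. Therefore,
$$p_1(n)=\mu\int_0^1\!\!\int_0^1f(n+a+b)\,da\,db,\tag{5}$$
$$p_2(n)=\mu\int_0^n\bar F(1+b)w_1(n-b)\,db,\tag{6}$$
$$p_3(n,m)=\mu\int_0^n\!\!\int_0^mw_1(n-a)f(1+a+b)w_1(m-b)\,db\,da.\tag{7}$$

Now define
$$\omega(t):=\frac{\mu H(t)^2}{\phi(t)},\qquad X(t):=\frac1t,\qquad Y(t):=\frac1{\mu tH(t)},$$
and the slope
$$\Lambda(s,t):=\frac{Y(s)-Y(t)}{X(s)-X(t)},\qquad\Lambda(t,t):=\frac{Y'(t)}{X'(t)}.\tag{8}$$
At a clean node $t$, function $\omega$ has a pole of order exactly $m_t$, while $X$ and $Y$ are analytic. If $t$ is a pole of $\phi$, then $Y$ vanishes there to order $m_t$.

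*Theorem 4:* Suppose phase-like $F$ and $\tilde F$ have the same $p_2$ and $p_3$. Then, for each clean node $t$ of $F$, there is a node $\tilde t$ of $\tilde F$ with $e^{\tilde t}=e^t$. If $\tilde t$ is also clean, $\omega(t+\tau)$ and $\tilde\omega(\tilde t+\tau)$ have the same principal part at $\tau=0$. For any two such pairs of clean nodes, possibly equal,
$$\Lambda(s+\sigma,t)=\tilde\Lambda(\tilde s+\sigma,\tilde t)+O(\sigma^{m_s}).\tag{9}$$

*Proof:* Formulas (6)–(7) define bounded continuous functions of real arguments, which we extend by zero to negative arguments. Since $\hat w_1=H/\phi$, the transform of $p_2$ is $\omega$. The double transform of $f(1+a+b)$ is
$$\Gamma(s,t)=\frac{sH(s)-tH(t)}{s-t}=\mu H(s)H(t)\Lambda(s,t).$$
Hence, the double transform of $p_3$ is
$$\Omega(s,t)=\mu\frac{H(s)H(t)}{\phi(s)\phi(t)}\Gamma(s,t)=\omega(s)\Lambda(s,t)\omega(t).$$

Poisson summation gives, for arguments with positive real parts,
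$$\sum_np_2(n)e^{-tn}=\sum_k\omega(t+2\pi ik),\tag{10}$$
$$\sum_{n,m}p_3(n,m)e^{-sn-tm}=\sum_{k,l}\Omega(s+2\pi ik,t+2\pi il).\tag{11}$$
To check convergence, note from (3) that $tH(t)$ and its derivative are bounded in vertical strips, away from the poles. Thus, locally uniformly away from translates of the nodes and of 0, the terms of (10) are $O((1+|k|)^{-2})$. Those of (11) are
$$O\big((1+|k|)^{-1}(1+|l|)^{-1}(1+|k-l|)^{-1}\big).$$
Both bounds are summable. This justifies the summation formula and continues both right-hand sides meromorphically to all arguments.

At a clean node, exactly one term of (10) is singular. This proves the first two claims.

Next, evaluate (11) at $(s+\sigma,t+\tau)$. Only the term $k=l=0$ is singular in both $\sigma$ and $\tau$. Its coefficient of $\tau^{-m_t}$ is $c_t\,\omega(s+\sigma)\Lambda(s+\sigma,t)$, where $c_t\neq0$ is the leading coefficient of $\omega$ at $t$. The principal part of this expression in $\sigma$ is the same for both distributions. So are $c_t$ and the principal part of $\omega(s+\sigma)$, whose order is $m_s$. Dividing gives (9). ■

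## V. RECOVERY AT GENERIC INTERVALS

Attach to each node the point $(X(t),Y(t))\in\mathbb C^2$. By (9), the observer knows the slope of the line through any two of these points. Slopes determine a configuration up to scaling and translation, unless it lies on a line. We first exclude that possibility.

### A. Ruling Out a Line

*Theorem 5:* Let $\Delta=1$ be admissible for a phase-like $F$. There are no constants $a,b$ such that $V:=Y-aX-b$ vanishes to order at least $m_t$ at every node $t$.

*Proof:* Suppose there are. Since $Y\ne0$ at nonzero zeros of $\phi$, we have $(a,b)\ne(0,0)$. At each pole of $\phi$, function $Y$ vanishes to the order of the pole, and hence so does $a+bt$. The poles thus have total order at most 1. As noted after Definition 2, $\phi$ then cannot be rational. It follows that $r\ne0$ and that $\phi$ has infinitely many zeros.

At every nonzero zero $t$, function $1-\mu(a+bt)H(t)$ vanishes to order at least $m_t$. By (2), so does
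$$N(t):=1+\mu(a+bt)e^t\psi(t).$$
Function $N$ is unbounded on the positive axis, so it is nonzero. Its span lies in $[-1,0]$, so it has $O(R)$ zeros in $|t|\le R$. Moreover, $N(t)/(1-t)$ is bounded in the left half-plane. The Blaschke condition then shows that the nonzero zeros $t_j$ of $\phi$, repeated with multiplicity, satisfy $\sum_j|\operatorname{Re}(1/t_j)|<\infty$.

Form the product $P(t)=\prod_j(1-t/t_j)$ with conjugate factors paired. Each pair is bounded in modulus by
$$\big(1+2|t||\operatorname{Re}(1/t_j)|\big)\big(1+|t|^2/|t_j|^2\big),$$
and each real factor by $1+|t||\operatorname{Re}(1/t_j)|$. The two preceding estimates show that $P$ converges and has exponential type.

Let $\Pi$ be the denominator of $\hat p$, and set $E=\Pi\phi$. By (F1), $E=tPe^q$ for a polynomial $q$. By (3), $\operatorname{Re}q(t)\ge-C|t|$ for large $t$ in the closed right half-plane, which forces $\deg q\le1$. Thus $E$, and with it $\hat r$, has exponential type.

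By (F2), $r$ has bounded support. Let $\ell>0$ be its right endpoint. The span of $E=\Pi(1-\hat p)-\Pi\hat r$ ends at $\ell$. It starts at 0, since $E$ does not decay on the positive axis. All nonzero zeros of $E$ are zeros of $N$, so (F3) gives $\ell\le1$.

Consequently, $f=p$ beyond 1 and $H$ is rational. The rational function $1-\mu(a+bt)H(t)$ has infinitely many zeros and therefore vanishes identically. Hence $\bar F(1+x)$ is exponential, which contradicts (A1). ■

### B. Removing the Aliasing

*Theorem 6:* Let $\Delta$ be admissible for phase-like $F$ and $\tilde F$. If they have the same $p_1,p_2,p_3$, then $F=\tilde F$.

*Proof:* Theorem 4 gives a bijection $t\mapsto\tilde t$ between the nodes that preserves $e^t$ and the orders. It commutes with conjugation. We claim that
$$1/\tilde t=\alpha/t+\beta\tag{12}$$
at all nodes, for constants $\alpha\ne0$ and $\beta$.

First, assume the points $(X(t),Y(t))$ are not collinear. Choose three that are not, called $A_1,A_2,A_3$. By (9), corresponding segments in the two configurations are parallel. We can thus scale and translate the first configuration so that $A_1$ and $A_2$ coincide with their counterparts. Every point off the line $A_1A_2$ is the intersection of two distinct lines of known slope through $A_1$ and $A_2$, so it coincides with its counterpart too. This includes $A_3$. The same argument with $A_1$ and $A_3$ handles the remaining points and proves (12).

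Second, assume all points lie on a line $Y=aX+b$. Their counterparts then lie on a line $Y=aX+\tilde b$. Define $V$ and $\tilde V$ as in Theorem 5. By that theorem, some node $s$ has
$$V(s+\sigma)=c\sigma^j+O(\sigma^{j+1}),\qquad c\ne0,\quad1\le j<m_s.$$
For every other node $t$,
$$\Lambda(s+\sigma,t)-a=\frac{V(s+\sigma)}{X(s+\sigma)-X(t)}.$$
By (9), $\tilde V(\tilde s+\sigma)$ has leading term $\tilde c\sigma^j$ for some $\tilde c\ne0$, and
$$\frac c{1/s-1/t}=\frac{\tilde c}{1/\tilde s-1/\tilde t}.$$
This again gives (12).

There are at least two nodes, so $\alpha$ and $\beta$ are unique. Conjugation symmetry makes them real. By (A3), $\tilde t=t$ for all nodes.

It remains to distinguish zeros from poles. By (5), $p_1(n)$ is a sum of terms $c_t(n)e^{tn}$ over the poles $t$, plus a sequence that decays faster than every exponential. Each polynomial $c_t$ is nonzero, since the integration multiplies its leading coefficient by $((e^t-1)/t)^2\ne0$. The bases $e^t$ are distinct by (A2), so $p_1$ tells which nodes are poles. Theorem 2 completes the proof. ■

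### C. Mixed Tails

When the tail contains a continuum of decay rates, long runs of zeros give a more direct route.

*Theorem 7:* For every $\Delta$, the law of the bits distinguishes a mixed distribution from every other mixed or phase-like distribution.

*Proof:* Let $\kappa$ be a bounded function with bounded support in $[0,\infty)$. For $n\ge n_0$, with $n_0$ large,
$$\int f(n+x)\kappa(x)dx=\langle\hat\kappa D,e^{-n\theta}\rangle+\varepsilon_n,\tag{13}$$
where $\varepsilon_n$ decays faster than every exponential. Up to an entire function, the generating function of (13) is the Cauchy transform
$$z^{n_0}\Big\langle\hat\kappa D,\frac{e^{-(n_0-1)\theta}}{e^\theta-z}\Big\rangle.$$
Its jump across the real axis determines $\hat\kappa D$. Thus, sequence (13) determines $\hat\kappa D$.

Let $I$ be the uniform density on $[0,1]$, whose transform has no real zeros. Applying (13) to (5) determines $\mu\hat I^2D$, and hence $\mu D$. It also shows that the generating function of $p_1$ has infinitely many singularities, whereas a phase-like distribution produces finitely many.

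Note that $AD$ determines an entire function $A$. Indeed, $AD=0$ forces $A$ to vanish on the support of $D$, which has an accumulation point. Now,
$$P(1\,0^n\,[j]\,0^k)=\mu\int_0^1\!\!\int_0^jf(n+a+b)w_k(j-b)\,db\,da.$$
By (13), these probabilities determine the transform of $w_k(j-\cdot)$ on $[0,j]$. They therefore determine every continuous function $w_k$. From (4),
$$w_k(x)-w_{k+1}(x)=\int_{[0,x]}\int_0^1f(k+x-v+b)\,db\,M(dv).$$
Apply (13) once more, with $k$ in place of $n$. Since $\mu D$ is known, we obtain $\mu^{-1}\int_{[0,x]}e^{-\theta(x-v)}M(dv)$ for all $\theta$ and $x$. Setting $x=0$ gives $\mu$, and setting $\theta=0$ then gives $M$. Finally, $\hat f=1-1/\hat M$. ■

### D. Discussion

We can now assemble the main result.

*Theorem 8:* There is a rule that takes $\Delta$ and the law of the bits as input and has the following properties.

1. For every thin $F_U$, it returns $F_U$ at all but countably many $\Delta$ with $P(U>\Delta)>0$.
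2. For every phase-like $F_U$, it returns $F_U$ at all but countably many $\Delta$ satisfying (A1).
3. For every mixed $F_U$, it returns $F_U$ at every $\Delta$.

*Proof:* Among distributions that are mixed, or phase-like with $\Delta$ admissible, at most one produces the given law, by Theorems 6 and 7. Return it if it exists. Theorem 3 gives the claims. ■

For thin distributions, the rule is explicit. The poles of (10) give the numbers $e^{t\Delta}$, and (11) gives the slopes. The slopes give the numbers $1/t$ up to an affine map, which is fixed by the known real parts. Hadamard factorization then gives $\hat f$.

Uniqueness is asserted only within the stated classes, at admissible $\Delta$. This costs the observer nothing if $\Delta$ is drawn from a continuous distribution, independently of the source, because a countable set is then missed with probability 1.

## VI. RECOVERY AT EVERY INTERVAL

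In many studies, $\Delta$ is dictated in advance. We next give a nonparametric class that has no exceptional intervals.

*Definition 3:* A distribution is *smoothly truncated* at $L$ if $f$ vanishes beyond $L$, has a Lipschitz derivative on $[0,L]$, and satisfies $f(L)>0$.

*Theorem 9:* Let $F$ and $\tilde F$ be smoothly truncated at $L$ and $\tilde L$. If $\Delta<L$ and the two distributions have the same $p_2$ and $p_3$, then $F=\tilde F$.

*Proof:* Scale to $\Delta=1$. Since $L>1$, sequence $p_2$ is not identically zero, so $\tilde L>1$ as well. By symmetry, assume $L\ge\tilde L$.

We first locate the nodes. Integration by parts turns $\phi(t)=0$ into
$$e^{-tL}=\chi(t):=\frac{f(0)-t}{v(t)},\qquad v(t):=f(L)-\int_0^Le^{ta}f'(L-a)da.\tag{14}$$
Another integration by parts shows that $v(t)=f(L)+O(1/|t|)$ and $v'(t)=o(1/|t|)$, uniformly as $\operatorname{Re}t\to-\infty$. Thus $\chi'/\chi=(1+o(1))/t$.

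All but finitely many nodes are therefore simple and, writing $t=-\sigma+i\xi$, satisfy $\sigma=L^{-1}\log|\xi|+O(1)$. In this region, $|\chi|$ increases strictly with $|\xi|$ along vertical segments, and $|e^{-tL}/\chi|$ is strictly monotone along horizontal ones. Apart from finitely many nodes, two nodes with the same real part are thus conjugate, and no two have the same imaginary part. Together with Theorem 2, this shows that every sufficiently distant node with $e^t\notin\mathbb R$ is clean. The same holds for $\tilde F$.

If $e^t$ is real and $\xi=\pi n>0$, comparing arguments in (14) gives
$$nL\equiv\frac12-(1+o(1))\frac{\sigma}{\pi^2n}\pmod2.$$
So $nL$ approaches $1/2$ modulo 2 without being equal to it. Such $n$ are finite in number if $L$ is rational, and have density zero otherwise, by equidistribution.

Let $Z$ be the set of sufficiently distant nodes of $F$ with $e^t\notin\mathbb R$. By (F3), it has $(L/\pi+o(1))R$ points in $|t|\le R$. By Theorem 4, each $t\in Z$ has a counterpart $\tilde t$, which is also simple and clean.

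The points $(X(t),Y(t))$, $t\in Z$, are not collinear. Otherwise, some $1-\mu(a+bt)H(t)$ would vanish on $Z$. This function is nonzero and its span has length at most $L-1$, contradicting (F3). The first case in the proof of Theorem 6 now gives, on $Z$,
$$1/\tilde t=\alpha/t+\beta,\qquad\tilde Y(\tilde t)=\alpha Y(t)+\gamma,$$
with real $\alpha,\beta$. As in Theorem 3, $\alpha=1$ and $\beta=0$.

Taking $s=t$ in (9) yields $\tilde Y'=Y'$ on $Z$. Hence,
$$\mu H-\tilde\mu\tilde H-\gamma\mu\tilde\mu\,tH\tilde H$$
has a double zero at each point of $Z$. Its span lies in $[0,2L-2]$, so it vanishes identically by (F3). The span of $tH\tilde H$ ends at $L+\tilde L-2>L-1$, which forces $\gamma=0$. Thus $\mu H=\tilde\mu\tilde H$.

The residues of $\omega$ and $\tilde\omega$ agree on $Z$, so $\mu\phi'=\tilde\mu\tilde\phi'$ there. Function $\mu\phi-\tilde\mu\tilde\phi$ therefore has double zeros on $Z$, while its span lies in $[0,L]$. It vanishes identically by (F3). Letting $t\to+\infty$ gives $\mu=\tilde\mu$, and then $F=\tilde F$. ■

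## VII. ESTIMATION

### A. Method $M_7$

Let $P_F(w)$ be the probability of binary word $w$ under $F$. Let $\hat P_n(w)$ be its empirical frequency in the first $n$ bits, taken as zero if $|w|>n$. Define
$$d(P,P'):=\sum_w4^{-|w|}|P(w)-P'(w)|.$$

We use an increasing sequence of classes. For $k\ge3$, let $\mathcal K_k$ contain the distributions with
$$f\le k,\qquad\bar F(x)\le ke^{-x^{1+1/k}},\qquad\bar F(\Delta)\ge1/k,$$
whose nodes $s,t$ satisfy, for all integers $j\ne0$,
$$|tH(t)|\ge\frac1k,\qquad\Big|s-t-\frac{2\pi ij}\Delta\Big|\ge\frac{e^{-|s|-|t|}}k.\tag{15}$$

Method $M_7$ finds the smallest $k$ for which some $F\in\mathcal K_k$ has $d(\hat P_n,P_F)\le n^{-1/4}$, and returns any such $F$. If none exists, it returns a fixed default.

A variant uses the smoothly truncated distributions with $\Delta+1/k\le L\le k$ and $f(L)\ge1/k$, for which $f$, $|f'|$, and the Lipschitz constant of $f'$ are at most $k$.

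*Theorem 10:* Let $F_U$ be thin and have a bounded density. For almost every $\Delta$ with $P(U>\Delta)>0$, the output $\hat F_n$ of $M_7$ satisfies
$$\sup_x|\hat F_n(x)-F_U(x)|\to0\quad\text{in probability}.\tag{16}$$
If $F_U$ is smoothly truncated at $L$, the variant satisfies (16) for every $\Delta<L$.

*Proof:* We first show that $F_U$ belongs to some $\mathcal K_k$ for almost every such $\Delta$. The first inequality in (15) holds for large $k$ at every admissible $\Delta$, by Theorem 2. For the second, restrict $\Delta$ to a compact subinterval of $(0,\infty)$. A given pair of nodes violates it on a set of measure
$$O\big(k^{-1}(1+|s|+|t|)e^{-|s|-|t|}\big).$$
By (F1), these measures sum to $O(1/k)$, which proves the claim.

Each $\mathcal K_k$ is compact under weak convergence. Indeed, the bounds on $f$ and $\bar F$ are preserved in the limit, and they make $\phi$ and $H$ converge locally uniformly. By Hurwitz's theorem, each node of the limit is a limit of nodes, so (15) is preserved too. The classes of the variant are compact by the Arzelà–Ascoli theorem.

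On each class, $F\mapsto P_F$ is continuous. The means converge along with the distributions, so the stationary processes converge weakly, and no update falls on the grid almost surely. The map is also injective, by Theorem 6 or Theorem 9. Its inverse on each class is therefore continuous.

When $U$ has a density and an exponential moment, the residual time converges to equilibrium exponentially fast in total variation [4, Sec. VII.2]. Conditioning on the first update after an occurrence of $w$ shows that the covariance between two occurrences decays exponentially in the gap between them. Hence $\operatorname{Var}\hat P_n(w)=O(|w|/n)$ for $|w|\le n/2$, and $E[d(\hat P_n,P_{F_U})]=O(n^{-1/2})$.

Suppose $F_U\in\mathcal K_{k_0}$. With probability tending to 1, $F_U$ passes the test of $M_7$. In that case, $\hat F_n\in\mathcal K_{k_0}$ and $d(P_{\hat F_n},P_{F_U})\le2n^{-1/4}$. Continuity of the inverse gives weak convergence, which is uniform because $F_U$ is continuous. ■

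### B. Convergence Speed

Although constant sampling preserves the information about $F_U(x)$, extracting it takes a long time. This is true near any point $x_0$, including points well above $\Delta$.

*Theorem 11:* Fix $x_0>0$. For almost every $\Delta$, there are sequences $F_n^+,F_n^-$ with uniformly bounded densities and supports, and with $P(U>\Delta)\to1$, such that:

1. the laws of their first $n$ bits have total variation distance tending to zero;
2. $|F_n^+(x_n)-F_n^-(x_n)|\ge c(\log n)^{-5}$ for some $x_n\to x_0$ and some $c>0$.

Thus, no estimator has uniform error $o((\log n)^{-5})$ over such densities.

*Proof:* Scale to $\Delta=1$. By the Borel–Cantelli lemma, for almost every original $\Delta$, the distance from $jx_0$ to the integers is at least $c_0j^{-3/2}$ for all $j\ge1$ and some $c_0>0$.

Let $F_0$ have a smooth bump density $f_0$ on $[2,3]$ with $\|f_0^{(j)}\|_\infty\le C^{j+1}(j!)^2$. Put $m=\lceil\log n\rceil$ and $\ell=m^{-3}$. Let $B^\pm$ have densities
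$$\frac{1\pm\mathcal P_m(2(x-x_0)/\ell-1)}\ell$$
on $[x_0,x_0+\ell]$, where $\mathcal P_m$ is the Legendre polynomial. Their moments of order below $m$ agree. Define
$$F_n^\pm:=(1-\ell)F_0+\ell B^\pm.$$
Since $|\mathcal P_m(-1)|=1$ and $|\mathcal P_m'|\le m^2$ on $[-1,1]$, these CDFs differ by at least $\ell/(2m^2)$ at some point. This proves the second claim.

Label each update interval by its mixture component. The labels have the same law under both distributions. Only $O(n)$ intervals meet the window. With probability tending to 1, the first two are of type $F_0$ and every run of type-$B$ intervals that meets the window has length at most $m$. Condition on such labels, and replace $B^+$ by $B^-$ one interval at a time.

Consider the run containing the interval being replaced. Let its lengths be $b_1,\dots,b_k$, with partial sums $S_0=0,S_1,\dots,S_k$. Let $u$ be the start of the preceding $F_0$ interval and $v$ the end of the following one. Given $u$ and these lengths, the joint density of $v$ and the cell indices $c_0,\dots,c_k$ of the updates in the run is
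$$\Psi=\int_Jf_0(y-u)f_0(v-y-S_k)\,dy,\qquad J=\Big(\max_i(c_i-S_i),\ \min_i(c_i+1-S_i)\Big].$$

For $i\ne j$, the difference $S_i-S_j$ is within $m\ell=m^{-2}$ of $(i-j)x_0$, so it is never an integer when $n$ is large. Consequently, the indices attaining the maximum and minimum do not depend on the lengths, and neither does whether $J$ is empty. The endpoints of a nonempty $J$ are thus affine in each $b_j$, with slope $0$ or $-1$. Differentiating gives $|\partial_{b_j}^m\Psi|\le C^m(m!)^2$, after enlarging $C$.

Taylor's theorem and the matching moments show that the replacement changes the average of $\Psi$ by at most $2(Cm\ell)^m$. There are $O(m)$ possible index vectors, and $v$ ranges over a set of bounded length. The bits depend on the run only through these indices and $v$, and the updates after $v$ are generated identically. Summing over all replacements bounds the total variation distance by
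$$O\big(nm(C/m^2)^m\big)+o(1),$$
which tends to zero. ■

## VIII. CONCLUSION

This paper showed that a constant download interval need not limit the resolution of blind sampling. For thin-tailed densities, including all those with bounded support, the change bits reveal the whole update distribution at all but countably many intervals that the source can outlast. Within the class of smoothly truncated densities, they do so at every such interval. The benefit of the random schedule in [16] for these sources thus lies in the speed of estimation, which is at best logarithmic in the worst case under constant sampling.

Our results do not cover every distribution. Open cases include distributions with atoms, tails outside Definition 1, and densities that are exactly exponential beyond $\Delta$. We also do not know whether a thin density can actually be ambiguous at a resonant interval. Future work includes an upper bound to accompany Theorem 11 and efficient numerical versions of $M_7$.
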